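# Sharp thresholds for the equivalence of the true and empirical excess risks on piecewise polynomials of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression with heteroscedastic noise and uniform random design, on piecewise polynomials of degree $r$ over $m$ equal cells. Both $m$ and $r$ may grow with the sample size $n$ in an arbitrary way. We find, with its exact constant, the sample size above which the true and empirical excess risks are equivalent and below which their ratio diverges. For global polynomials, the equivalence lasts up to degree $\sqrt{(n\ln n)/2}$ and is lost in a Gaussian window, while consistency lasts up to degree $\sqrt{n\ln n}$. The equivalence thus survives the failure of sup-norm consistency and a polynomial degeneracy of the Gram matrix. The largest dimension at which it can hold is of order $n\sqrt{\ln\ln n/\ln n}$, which no bounded degree attains.

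**Keywords:** Least-squares regression, Excess risk, Slope heuristics, Piecewise polynomials, Runge phenomenon, Green function.

## 1 Introduction

The slope heuristics of Birgé and Massart [6] calibrates a penalty by locating the minimal penalty on the data and doubling it. Arlot and Massart [3] traced the factor two to a property of a single model: the true excess risk of the estimator is equivalent to its empirical excess risk. They proved this property for histograms. Saumard [17] extended it to linear models with a localized basis on which the estimator is consistent in sup-norm, and identified the common first-order term. See [2] for a survey of later work.

The main example in [17] is that of piecewise polynomials of bounded degree, with dimension at most of order $n/(\ln n)^2$. Such a model can be enlarged in two ways, by refining the partition or by raising the degree, and only the first is allowed there. We ask the following question: *for which pairs (number of cells, degree) are the two excess risks equivalent?*

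Let $m$ be the number of cells, $r$ the degree and $D=m(r+1)$. General results on random-design least squares [4, 8, 9, 13] rest on the concentration of the empirical Gram matrix in operator norm. Here this concentration is available, and gives the equivalence, when $n\gg mr^2\ln D$. For global polynomials the condition reads $r\ll\sqrt{n/\ln n}$.

More specific results come from approximation theory. A polynomial bounded by one at $n$ equispaced nodes can be as large as $e^{cr^2/n}$ between them, as shown by Coppersmith and Rivlin [10]. Rakhmanov [15] explained this through constrained equilibrium measures. Adcock, Platte and Shadrin [1] treat other deterministic nodes. For random nodes, Xu and Zhang [20] show that a quadratic number of points is needed for stability, up to logarithmic factors. These results do not locate the threshold, because the equivalence turns out to persist after stability is lost.

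We prove that the threshold is
$$
n_c=m\max\Big\{\ln m,\ \frac{r^2}{\tau_c}\Big\},\qquad 
\tau_c=\sup_{0<q\le1}J(q)\Big(\ln D-\frac{\ln m}{q}\Big),\qquad 
J(q)=\int_0^1\Big(\frac{1-t}{1+t}\Big)^{2q}dt. \tag{1}
$$
The term $m\ln m$ is the classical coupon collector bound, and our contribution is the second term. When that term dominates, $n_c$ is smaller than $mr^2\ln D$ by a factor of order $\ln D\,\ln r$. For a fixed partition we also obtain the shape of the transition and a limit law for the smallest eigenvalue of the Gram matrix.

Section 2 sets the framework and Section 3 describes the argument informally. The theorems are stated in Section 4 and specialized to fixed and fine partitions in Sections 5 and 6. All proofs are in Section 7.

## 2 Framework and notations

### 2.1 The estimator and its excess risks

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with law $P$, where
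$$Y=s_*(X)+\sigma(X)\varepsilon,\qquad \mathbb E[\varepsilon|X]=0,\qquad \mathbb E[\varepsilon^2|X]=1 .$$
The model $M$ consists of the functions on $[0,1]$ that are polynomials of degree at most $r\ge1$ on each of $m\geq1$ equal cells. We set
$$d=r+1,\qquad D=md,\qquad \nu=n/m,\qquad \tau=r^2/\nu,$$
and we always suppose that $D\le n$.

Let $Ks(x,y)=(y-s(x))^2$. Let $s_M$ and $s_n$ minimize $PKs$ and $P_nKs$ over $M$, where $P_n$ is the empirical measure. The true and empirical excess risks are
$$p_1=P(Ks_n-Ks_M),\qquad p_2=P_n(Ks_M-Ks_n).$$
If $s_n$ is not unique, $p_1$ denotes the supremum over all minimizers, which is $+\infty$. For an orthonormal basis $\varphi=(\varphi_k)_{k\le D}$ of $M$, the complexity introduced in [17] is
$$\mathcal C_M=\mathbb E\big[(Y-s_M(X))^2|\varphi(X)|^2\big].$$

### 2.2 The Gram matrix

Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of $G=P_n(\varphi\varphi^\top)$. Let $u_j\in\mathbb R^n$ be the corresponding left singular vectors of the matrix $(\varphi_k(X_i))_{i,k}$. Put $e_i=Y_i-s_*(X_i)$ and $\beta_i=(s_*-s_M)(X_i)$. When $\lambda_1>0$, the normal equations give
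$$
np_1=\sum_j\frac{\langle u_j,e+\beta\rangle^2}{\lambda_j},\qquad np_2=\sum_j\langle u_j,e+\beta\rangle^2. \tag{2}
$$
The effect of the small eigenvalues is measured by
$$S=\sum_{j:\lambda_j<1/4}\lambda_j^{-1}\in[0,\infty].$$

### 2.3 Quantities attached to a cell

We use three coordinates on a cell: the affine coordinate $y\in[0,1]$, the angle $\theta\in[0,\pi]$ given by $y=\sin^2(\theta/2)$, and $v=\nu y\in[0,\nu]$. In the last one the design has unit intensity. The design points of the cell are written $y_i$ or $v_i$.

The matrix $G$ is block diagonal. The block of a cell $I$ represents the form $\nu^{-1}\sum_if(y_i)^2$ with respect to $\int_0^1f^2$, and we write $S=\sum_IS_I$ accordingly. The norming constant of the cell is
$$B=B_I=\sup\{\|f\|_\infty:\ \deg f\le r,\ |f(y_i)|\le1\text{ for all }i\}.$$

For $b>0$, define
$$g_b(v)=2\operatorname{arcosh}\max\{1,b/\sqrt v\},\qquad \Gamma(b)=2b\sqrt\tau-\sum_ig_b(v_i).$$
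The set $\{v>0:g_b(v)>u\}$ has length $b^2/\cosh^2(u/2)$. Hence
$$
\int g_b=2b^2,\qquad \int g_b^2=8b^2\ln2,\qquad \int(1-e^{-2qg_b})=4qJ(q)b^2. \tag{3}
$$
The function $J$ decreases from $J(0)=1$ to $J(1)=3-4\ln2$, so $J(1)\ln d\le\tau_c\le\ln d$.

The letters $c,C$ denote positive constants that may change from line to line. We write w.h.p. for "with probability tending to one".

## 3 Outline of the approach

This section is heuristic and is not used in the proofs.

By (2), the two excess risks are equivalent when most eigenvalues are close to one and $S=o(D)$. This leaves room for eigenvalues almost as small as $1/D$. Up to logarithmic factors, $S_I$ behaves like $B_I^2$, so the task is to understand $B$.

A polynomial bounded by one on $[b^2,\nu]$ can reach about $e^{2b\sqrt\tau}$ at $v=0$. Each design point $v_i<b^2$ forces a nearby zero, which costs a factor $e^{-g_b(v_i)}$. We therefore expect $\ln B\approx\max_b\Gamma(b)$, at one end of the cell or the other. The mean of $\Gamma(b)$ is largest at $b=\sqrt\tau/2$, so typically $B^2\approx e^\tau$. On the other hand, (3) suggests that
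$$\mathbb EB^{2q}\approx\max_b\ \exp\{4q(b\sqrt\tau-J(q)b^2)\}=e^{q\tau/J(q)}.$$
A sum of $m$ independent variables with these moments behaves like the partition function of Derrida's random energy model [11]:
$$\ln S\approx\inf_{0<q\le1}\Big\{\frac{\ln m}q+\frac\tau{J(q)}\Big\}.$$
Equating the right-hand side with $\ln D$ gives (1).

The main difficulty is the upper bound on $B$. A polynomial may exploit many gaps of the design at once, and it need not peak at an endpoint. We encode every such strategy by a Green function. A subordination argument then shows that a single gap at the endpoint is the best one.

## 4 Thresholds for the true and empirical excess risks

### 4.1 Main assumptions

The law $P$ is fixed, while $m$ and $r$ depend on $n$.

- **(A1)** $|Y|\le A$ almost surely.
- **(A2)** $\sigma(X)\ge\sigma_{\min}>0$ almost surely.
- **(A3)** $X$ is uniform on $[0,1]$ and $s_*$ is Lipschitz.

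These assumptions are in force throughout. They imply that $\mathcal C_M\asymp D$.

### 4.2 Theorems

**Theorem 1.** *Suppose that $D\to\infty$, and let $n_c$ be given by (1).*

*(i) If $\liminf n/n_c>1$, then $np_1/\mathcal C_M\to1$ and $np_2/\mathcal C_M\to1$ in probability.*

*(ii) If $\limsup n/n_c<1$, then $np_1/D\to\infty$ in probability and $np_2/D=O_{\mathbb P}(1)$. In particular, $p_1/p_2\to\infty$ in probability.*

For a fixed partition we can describe the transition itself. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $m$ be fixed and $\tau\asymp\ln n$. Then*
$$\frac{\ln(1/\lambda_1)-\tau}{\sqrt{8\tau\ln2}}$$
*converges in law to the maximum of $2m$ independent standard normal variables.*

*If moreover $\tau=\frac12\ln n+(x+o(1))\sqrt{\ln n}$ for some $x\in\mathbb R$, then for all $\epsilon>0$ and $t>1$,*
$$\lim\mathbb P\Big(\Big|\frac{p_1}{p_2}-1\Big|\le\epsilon\Big)=\lim\mathbb P\Big(\frac{p_1}{p_2}\le t\Big)=\Phi\Big(-\frac{x}{2\sqrt{\ln2}}\Big)^{2m}.$$

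### 4.3 Some additional comments

Inside the window of Theorem 2, the ratio $p_1/p_2$ is asymptotically either one or infinite. The empirical excess risk does not register the transition: by Lemma 5, it remains equivalent to $\mathcal C_M/n$ on both sides.

Assumptions (A1) and (A2) are taken from [17]. Assumption (A3) is stronger than what is required there, and our statements are asymptotic. The Lipschitz condition serves only to control the vector $\beta$ in (2). The branch $m\ln m$ of the threshold is due to empty cells, and so depends on our convention for non-unique estimators.

## 5 The case of a fixed partition

**Corollary 3.** *Let $m$ be fixed and $mr^2/(n\ln n)\to\gamma\in(0,\infty)$. Then*
$$\lambda_1=n^{-\gamma+o_{\mathbb P}(1)},\qquad p_2=n^{-1/2+o_{\mathbb P}(1)},\qquad p_1=n^{\max\{\gamma,1/2\}-1+o_{\mathbb P}(1)},$$
*and $\liminf\mathbb P(\|s_n-s_M\|_\infty\ge n^{\gamma/3})>0$.*

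For global polynomials with $r\sim\sqrt{\gamma n\ln n}$, there are thus three regimes.

- If $\gamma<1/2$, the excess risks are equivalent by Theorem 1, although the sup-norm consistency assumed in [17] fails.
- If $1/2<\gamma<1$, the estimator is consistent in $L_2$ but the equivalence fails.
- If $\gamma>1$, the true excess risk diverges.

## 6 The case of fine partitions

When there are many cells, the sum $S$ averages out and the threshold takes a closed form.

**Corollary 4.** *If $m\ge d$, then $\tau_c=(3-4\ln2)\ln d$. Moreover, set*
$$D_n^*=n\sqrt{\frac{(3-4\ln2)\ln\ln n}{2\ln n}} .$$
*For every $\gamma\in(0,1)$ there are models with $D\sim\gamma D_n^*$ for which $p_1/p_2\to1$ in probability. If $\liminf D/D_n^*>1$, then $p_1/p_2\to\infty$ in probability, whatever the choice of $m$ and $r$.*

With bounded degree, the equivalence requires $D=O(n/\ln n)$. At a given dimension, raising the degree therefore helps at first, because it reduces the number of cells to be filled. The best degree is of order $\sqrt{\ln n\ln\ln n}$.

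## 7 Proofs

We first deduce the corollaries and then prove the theorems. The lemmas are proved in Section 7.3. The classical facts (T1)–(T6) are stated in Section 7.4.

### 7.1 Proofs of Sections 5 and 6

**Proof of Corollary 3.** The three exponents follow from Lemma 5 and from (6) and (7) below, since there $2\bar\Gamma=(\gamma+o_{\mathbb P}(1))\ln n$.

For the last claim, write $s_n(0)=\sum_iw_iY_i$. The weights depend only on the design, and $s(0)=\sum_iw_is(X_i)$ for all $s\in M$. Apply this identity and the Cauchy–Schwarz inequality to the polynomial $f\chi$ of Lemma 7 on the first cell, with $b=\sqrt\tau/2$. This gives $\sum_iw_i^2\ge n^{\gamma-o_{\mathbb P}(1)}$.

Given the design, the variable $s_n(0)-s_M(0)$ has second moment at least $\sigma_{\min}^2\sum_iw_i^2$. By (A1) and (A2), its fourth moment is at most a constant times the square of its second moment. The Paley–Zygmund inequality concludes the proof. ∎

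**Proof of Corollary 4.** If $m\ge d$, the quantity maximized in (1) is at most $qJ(q)\,\frac{2q-1}{q^2}\ln d$, with equality at $q=1$. This bound is nonpositive for $q\le1/2$. On $[1/2,1]$ both $qJ(q)$ and $(2q-1)/q^2$ increase, the former by (3). So $\tau_c=J(1)\ln d$.

Now suppose that $D\ge cD_n^*$, and recall that
$$\frac{n_c}D=\max\Big\{\frac{\ln m}d,\frac{r^2}{d\tau_c}\Big\}.$$
If $d\ge\ln n$, the second term is much larger than $n/D$. If $d<\ln n$, then $m\ge d$ and $\ln m\sim\ln n$. Both terms are then equivalent to $n/D_n^*$ when $d\sim(\frac12J(1)\ln n\ln\ln n)^{1/2}$. The first is larger for smaller $d$, and the second is larger for larger $d$. Theorem 1 gives both claims. ∎

### 7.2 Proofs of Section 4

We pass to subsequences freely.

**Proof of Theorem 1(i).** We may assume that $r$ is constant or tends to infinity. In both cases $\nu/(d\ln d)\to\infty$. By Lemma 5, it suffices to prove that $S\ln d=o_{\mathbb P}(D)$.

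Let $N_I$ be the number of design points in the cell $I$, and let $\Omega_I=\{N_I\ge20r\}$. The binomial Chernoff bound gives
$$\mathbb P(\Omega_I^c)\le e^{-\nu}\big(e\nu/(20r)\big)^{20r}=e^{-\nu(1-o(1))}.$$
Since $\nu\to\infty$ and $\nu\ge(1+c)\ln m$, all the events $\Omega_I$ hold simultaneously w.h.p.

If $r$ is constant, Lemmas 6 and 8(i) and the Cauchy–Schwarz inequality give $\mathbb E[S_I\mathbf 1_{\Omega_I}]\le C\tau^2\to0$. Hence $S=o_{\mathbb P}(m)$, as required.

Now let $r\to\infty$. Fix $\epsilon>0$ with $\nu\ge(1+3\epsilon)r^2/\tau_c$, and set
$$N=\lceil(1+2\epsilon)r^2/\tau_c\rceil,\qquad \tau_1=r^2/N\asymp\ln d\asymp\ln N .$$
In (1), rounding $q$ up to a multiple of $1/k$ does not decrease the bracket, and it multiplies $J(q)$ by $1-O(1/k)$. Along a subsequence there is therefore a fixed $q\in(0,1]$ such that
$$\frac{\ln m}q+(1+\epsilon)\frac{\tau_1}{J(q)}\le\ln D. \tag{4}$$
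Choose $q'\in(q,2]$ with $1/J(q')\le(1+\epsilon/2)/J(q)$. Adding points decreases $B_I$. Conditioning on $N_I$ and using Lemmas 11 and 8(i), we get
$$\mathbb E[B_I^{2q'}\mathbf 1_{\Omega_I}]\le e^{q'\tau_1/J(q')+o(\tau_1)}+e^{Cr}\,\mathbb P(N_I<N).$$
The last term is at most $e^{Cr-c\nu}=o(1)$. Lemma 6 and Hölder's inequality now give
$$\mathbb E[S_I^q\mathbf 1_{\Omega_I}]\le e^{q\tau_1/J(q')+o(\tau_1)}.$$
Since $S^q\le\sum_IS_I^q$, Markov's inequality and (4) yield $S=O_{\mathbb P}(De^{-\epsilon\tau_1/3})=O_{\mathbb P}(Dd^{-c})$. ∎

**Proof of Theorem 1(ii).** The quantity $np_2$ is the squared norm of a projection of $e+\beta$, of rank at most $D$ and depending only on the design. By (T2), $\mathbb E[np_2]\le A^2D+Cn/D^2$. This is $O(D)$, because $n\le n_c\le CD^2$.

For some $\epsilon>0$, we may assume that either $\nu\le(1-\epsilon)\ln m$ or $\tau\ge(1+\epsilon)\tau_c$. In the first case $m\to\infty$, some cell is empty w.h.p., and $p_1=\infty$. In the second case, if $r$ is bounded then so is $\nu$, and we are back in the first case.

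So let $r\to\infty$ and $\tau\ge(1+\epsilon)\tau_c$. Then $d\le\nu\le d^2$ for large $n$. By Lemma 5(ii), it suffices to exhibit enough small eigenvalues. Restricting the quadratic form to polynomials of lower degree can only increase each $\lambda_k$. We may therefore lower the degree so that
$$\tau\sim(1+\epsilon)\tau_c\asymp\ln\nu,$$
where $D$ and $\tau_c$ keep their original values.

W.h.p. the design is contained in a Poisson process of intensity $n(1+n^{-1/3})$. Adding points decreases $\Gamma(b)$ and increases the quantity $Q$ of Lemma 7. In the bound of that lemma we may thus compute both from the Poisson process, for which the cells are independent.

Put $\Lambda(q)=q/J(q)$ and $L(q)=q\Lambda'(q)-\Lambda(q)$. Fix $q\in[0,1]$ and take $b=\sqrt\tau/(2J(q))$. By (3),
$$\ln\mathbb Ee^{2q\Gamma(b)}=\tau\Lambda(q)+o(\tau).$$
Tilt the law by $e^{2q\Gamma(b)}$. The process remains Poisson, with its intensity multiplied by $e^{-2qg_b}\le1$. Differentiating (3) shows that $2\Gamma(b)$ then has mean $\tau\Lambda'(q)+o(\tau)$. Its variance is $O(\tau)$, and $Q$ has mean $O(\tau)$. So under the tilted law, w.h.p. $2\Gamma(b)$ is within $\tau^{2/3}$ of its mean and $Q\le\tau^2$.

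Undoing the tilt and applying Lemma 7, we find that for every fixed $k$ a given cell has $k$ eigenvalues below
$$e^{-\tau\Lambda'(q)+o(\tau)}\quad\text{with probability at least}\quad e^{-\tau L(q)-o(\tau)}. \tag{5}$$
For $q=0$ there is no tilt, and this probability tends to one. We may assume that $(\ln m)/\tau\to\alpha\in[0,\infty]$.

*Case $\alpha=0$.* Here $\tau_c\sim\ln D$ by (1). Taking $q=0$ gives $\lambda_k\le D^{-1-\epsilon/2}$ w.h.p., for every fixed $k$. Lemma 5(ii) gives the result on letting $k\to\infty$.

*Case $\alpha>0$.* Let $q_0$ be the first point of $(0,1]$ at which $L=\alpha$, or $q_0=1$ if there is none. For $q<q_0$ we have $L(q)<\alpha$. By independence, w.h.p. the event in (5) occurs in at least $k_n=me^{-\tau L(q)-o(\tau)}$ cells, and $k_n\to\infty$. By Lemma 5(ii), w.h.p.
$$\ln(np_1)\ge\ln m+\tau\big(\Lambda'(q)-L(q)\big)-o(\tau).$$
We have $\Lambda'(q)-L(q)=1/J(q)+(1/q-1)L(q)$, and either $q_0=1$ or $L(q_0)=\alpha$. So at $q=q_0$ the right-hand side equals
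$$\frac{\ln m}{q_0}+\frac{\tau}{J(q_0)}-o(\tau)\ \ge\ \ln D+\frac{\tau-\tau_c}{J(q_0)}-o(\tau).$$
Taking $q$ close enough to $q_0$ gives $np_1\ge De^{c\tau}$ w.h.p. ∎

**Proof of Theorem 2.** Let $\Gamma_1,\dots,\Gamma_{2m}$ be the values of $\Gamma(\sqrt\tau/2)$ computed from the $2m$ ends of the cells, and let $\bar\Gamma$ be their maximum. By the coupling in the proof of Lemma 12, we may regard them as functionals of independent unit Poisson processes.

By (3), $2\Gamma_j$ then has mean $\tau$ and variance $8\tau\ln2$. Each higher cumulant is $O(\tau)$. The variables $(2\Gamma_j-\tau)/\sqrt{8\tau\ln2}$ therefore converge jointly to independent standard normal variables.

Lemmas 6 and 12 give $\ln S\le2\bar\Gamma+o_{\mathbb P}(\sqrt\tau)$. Lemma 7 gives $\ln(1/\lambda_k)\ge2\bar\Gamma-o_{\mathbb P}(\sqrt\tau)$ for each fixed $k$. Hence
$$\ln(1/\lambda_1)=2\bar\Gamma+o_{\mathbb P}(\sqrt\tau), \tag{6}$$
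which proves the first claim. By Lemma 5, $np_2/\mathcal C_M\to1$ in probability, and
$$np_1\ge e^{2\bar\Gamma-o_{\mathbb P}(\sqrt\tau)},\qquad n|p_1-p_2|\le o_{\mathbb P}(D)+e^{2\bar\Gamma+o_{\mathbb P}(\sqrt\tau)}. \tag{7}$$

Fix $\delta>0$. By (7), the ratio $p_1/p_2$ tends to one on the event $\{2\bar\Gamma<\ln D-\delta\sqrt\tau\}$ and to infinity on the event $\{2\bar\Gamma>\ln D+\delta\sqrt\tau\}$. Finally, $\ln D=\frac12\ln n+O(\ln\ln n)$ and $\sqrt{8\tau\ln2}\sim2\sqrt{\ln2\,\ln n}$. Letting $\delta\to0$ proves the second claim. ∎

### 7.3 Technical lemmas

Lemmas 5 and 6 relate the excess risks to the spectrum, and the spectrum to $B$. Lemma 7 produces small eigenvalues. Lemmas 8 to 12 bound $B$ from above.

**Lemma 5.** *(i) Suppose that $D\to\infty$, $\nu/(d\ln d)\to\infty$ and $\lambda_1>0$ w.h.p. Then*
$$np_2=\mathcal C_M+o_{\mathbb P}(D),\qquad n|p_1-p_2|\le o_{\mathbb P}(D)+O_{\mathbb P}(\ln d)\,S .$$
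*(ii) For every $k\le D$, $\ \mathbb P\big(np_1\ge k\sigma_{\min}^2/(2\lambda_k)\big)\ge1-C/k$.*

**Proof.** (i) By (T1), $n^{-1}\mathbb E|\varphi(X)|^4\le Cmd^2(\ln d)/\nu=o(D)$. This quantity bounds $\mathbb E\sum_j(\lambda_j-1)^2$. Hence $\sum_j|\lambda_j-1|=o_{\mathbb P}(D)$.

By (T1) and (T2), $|\varphi|^2\le md^2$ and $\|s_*-s_M\|_2\le C/D$. Since $s_*-s_M$ is orthogonal to $M$,
$$\mathbb E\sum_j\lambda_j\langle u_j,\beta\rangle^2=\mathbb E\big[(s_*-s_M)^2|\varphi|^2\big]=O(1).$$
If $\nu\ge20d^2\ln D$, then $\lambda_1\ge1/2$ w.h.p., by (T6). Otherwise, $\mathbb E|\beta|^2\le Cn/D^2\le C\ln d$. In both cases,
$$\sum_j\langle u_j,\beta\rangle^2=O_{\mathbb P}(\ln d).$$

Next, $\mathbb E[\langle u_j,e\rangle^2\,|\,X_1,\dots,X_n]\le A^2$, and
$$\sum_j|\lambda_j^{-1}-1|\le4\sum_j|\lambda_j-1|+S,\qquad\max_j|\lambda_j^{-1}-1|\le3+S.$$
The bound on $n|p_1-p_2|$ now follows from (2).

Let $\Pi=\sum_ju_ju_j^\top$. Given the design, $|\Pi e|^2$ has variance $O(D)$ and mean $\sum_i\sigma^2(X_i)\Pi_{ii}$. Replacing $\Pi$ by $\sum_j\lambda_ju_ju_j^\top$ changes this mean by at most $A^2\sum_j|\lambda_j-1|$, and turns it into $P_n(\sigma^2|\varphi|^2)$. The latter has expectation $\mathcal C_M-O(1)$ and variance $o(D)$. This proves the claim on $p_2$.

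(ii) We may suppose that $\lambda_1>0$. Let $\Pi$ now be the projection onto the span of $u_1,\dots,u_k$. By (2), $np_1\ge|\Pi(e+\beta)|^2/\lambda_k$. Given the design, $|\Pi(e+\beta)|^2$ has mean at least $k\sigma_{\min}^2+|\Pi\beta|^2$ and variance at most $C(k+|\Pi\beta|^2)$. Chebyshev's inequality gives the claim. ∎

**Lemma 6.** *For $x\ge1$, with probability at least $1-e^{-x}$,*
$$S_I\le C\tau^2(x+\ln d)^3B_I^2.$$
*In particular, the $L_k$ norm of $S_IB_I^{-2}\mathbf 1_{B_I<\infty}$ is at most $C_k\tau^2\ln^3d$.*

**Proof.** Let $\sqrt\delta=20d(x+\ln d)/\nu$ and $\mathcal E=\{y\in[0,1]:y(1-y)<\delta\}$, so that $|\mathcal E|\le4\delta$. Apply (T6) to the design points of the cell that lie outside $\mathcal E$, using (T1) to bound the summands. With probability at least $1-e^{-x}$, every $f$ of degree at most $r$ satisfies
$$\frac1\nu\sum_if(y_i)^2\ge\frac12\int_0^1f^2-\int_{\mathcal E}f^2 .$$
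A normalized eigenfunction $f$ with eigenvalue $\lambda<1/4$ then has $\int_{\mathcal E}f^2\ge1/4$. By (T1), an orthonormal basis contains at most $Cd\sqrt\delta$ such functions. Each of them satisfies
$$1/4\le4\delta\|f\|_\infty^2\le4\delta B_I^2\nu\lambda.$$
Thus $S_I\le Cd\nu\delta^{3/2}B_I^2$, which is the stated bound. ∎

In the remaining lemmas, except Lemma 8(i), we assume that $\nu\to\infty$ and $\tau\asymp\ln\nu$. All statements are meant for large $\nu$.

**Lemma 7.** *Fix $k\ge1$ and let $b=O(\sqrt\tau)$. Set $\ell=\lfloor r/\tau\rfloor$ and*
$$\chi=\Big(\frac{\sin((2\ell+1)\theta/2)}{(2\ell+1)\sin(\theta/2)}\Big)^2,\qquad Q=\sum_i\chi(y_i)^2 .$$
*Then $\nu\int_0^1\chi^2dy\le C\tau$. For any finite set of design points in $(0,1]$, there is a polynomial $f$ of degree at most $r'=r-(k+1)\ell$ such that $|f(y_i)|\le1$ for all $i$ and $|f(0)|\ge e^{\Gamma(b)-C}$. The $k$-th smallest eigenvalue of the cell is at most $\tau^{C}Qe^{-2\Gamma(b)}$. The constants may depend on $k$.*

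**Proof.** The function $\chi$ is a polynomial of degree $2\ell$ in $y$, with $\chi(0)=1$ and $0\le\chi\le\min\{1,1/(4\ell^2y)\}$. This gives the first claim.

*Construction of $f$.* We work in the coordinate $v$. If there are at most $r'$ points, take a large multiple of the polynomial vanishing at them. Otherwise, let $\Theta$ be the largest possible value of $|f(0)|$. By duality there are weights $w_i$ with $\sum_i|w_i|=\Theta$ such that $f(0)=\sum_iw_if(v_i)$ whenever $\deg f\le r'$. The rational function
$$R(z)=1-\sum_i\frac{w_iz}{z-v_i}$$
then satisfies $R(0)=1$ and vanishes to order at least $r'+1$ at infinity.

Let $\kappa=2\operatorname{arsinh}(b/\sqrt\nu)$, and take $a$ and $g^*$ from (T3). Then $g^*\le g_b$ on $[0,\nu]$, and $r'\kappa=2b\sqrt\tau-O(1)$. Map the unit disc conformally onto the complement of $[a,\nu]$, sending $0$ to $0$. This map is rational, so Jensen's formula applies and gives
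$$0\le\int\ln|R|\,d\omega^*-(r'+1)\kappa+\sum_ig^*(v_i). \tag{8}$$
Here $\omega^*$ is the harmonic measure seen from $0$.

In the variable $u=a/z$, the measure $\omega^*$ is the arcsine law on $[a/\nu,1]$. Since $\sum_iw_i=1$, we have $R=u\sum_iw_i/(u-u_i)$, where $u_i=a/v_i$. Apply (T5) to the positive and negative weights separately. It shows that $\{u\in[0,1]:|R|>t\Theta\}$ has length at most $4/t$, and hence $\omega^*$-measure at most $C/\sqrt t$. So $\int\ln|R|\,d\omega^*\le\ln\Theta+C$, and (8) gives $\ln\Theta\ge\Gamma(b)-C$.

*The eigenvalues.* Consider the $k$-dimensional space of the polynomials $f_T=f\chi\,T(\cos\ell\theta)$, where $\deg T<k$. They have degree at most $r$. Normalize $T$ by $\max_{[-1,1]}|T|=1$, so that $\sum_if_T(y_i)^2\le Q$.

By Bernstein's inequality, $|f\chi|\ge\|f\chi\|_\infty/2\ge|f(0)|/2$ on an interval of real $\theta$ of length $1/r$. On that interval, $\cos\ell\theta$ covers an interval of length at least $c/\tau^2$. Remez's inequality gives $\|f_T\|_\infty\ge\tau^{-C}|f(0)|$, and $\int_0^1f_T^2\ge\|f_T\|_\infty^2/d^2$ by (T1). The min-max principle completes the proof. ∎

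We turn to the upper bounds. Given $\epsilon>0$ and $W<\nu$, consider the polynomials $f$ in $v$ of degree at most $(1+\epsilon)r$ that are bounded by one on $[W,\nu]$ and at the design points of $[0,W]$. Let $Z^-$ be the supremum of $\ln|f(x)|$ over these $f$ and over $x\in[0,W]$. Define $Z^+$ in the same way from the other end of the cell.

**Lemma 8.** *(i) For any $r\ge1$, if the cell contains $N\ge20r$ independent uniform points, then $\mathbb EB^{16}\le e^{Cr}$.*

*Suppose now that every Borel set $\mathcal A\subset[0,1]$ is free of design points with probability at most $e^{-\nu|\mathcal A|}$.*

*(ii) For integers $k$ with $C\tau\le k\le r$, $\ \mathbb P(B>e^{4k})\le e^{-ck^2/\tau}$.*

*(iii) Let $1/\tau\le\epsilon\le1/\ln\tau$ and $\epsilon^{-2}\tau\ln^3\tau\le W<\nu$. With probability at least $1-e^{-c\tau\ln\tau}$,*
$$\ln B\le\ln2+\max\{Z^-,Z^+,5\tau/\ln\tau\}.$$

**Proof.** (i) We may take $N=20r$. If $B>e^t$ with $t>0$, the points lie in a set $\{|f|\le1\}$ made of at most $r$ intervals. By Remez's inequality, their total length is at most $\delta=4e^{-t/r}$. Some $N-r$ of the spacings between consecutive points then sum to at most $\delta$. A given sum of $N-r$ spacings has the law of the $(N-r)$-th order statistic. Therefore
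$$\mathbb P(B>e^t)\le4^N\delta^{N-r}=4^{39r}e^{-19t},$$
which proves (i).

(ii) Cut the range $[0,\pi]$ of $\theta$ into $100r$ equal slots. Call a run of $4k$ consecutive slots *deficient* if at least $2k$ of them are empty. Let $f$ have degree at most $r$ and be bounded by one on the design, and let $|f|$ attain its maximum at $\theta_*$.

Suppose that $\theta_*$ lies in a run that is not deficient. Taking every other occupied slot, we find $k$ design points in that run at mutual distances at least $\pi/(100r)$. Interpolate $f$ at these points by an algebraic polynomial in $\theta$. Lagrange's remainder formula and Bernstein's inequality give
$$\|f\|_\infty\le\frac{(8k)^{k-1}}{(k-1)!}+\frac{(4k\pi/100)^k}{k!}\|f\|_\infty\le\frac{(8e)^k}8+\frac12\|f\|_\infty .$$
Hence, if $\|f\|_\infty>e^{4k}$, every run containing $\theta_*$ is deficient.

The $i$-th slot from the nearer end has $y$-length at least $ci/r^2$. The probability that there is a deficient run separated from both ends by at least $j$ slots is therefore at most
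$$100r\,16^k\exp\{-ck(k+j)/\tau\}. \tag{9}$$
Since $\ln r\asymp\tau$, the choice $j=0$ proves (ii).

(iii) Use (ii), and also (9) with $k=\lceil\tau/\ln\tau\rceil$ and $j=\lceil\tau\ln^2\tau\rceil$. Outside an event of probability $e^{-c\tau\ln\tau}$, we get two facts. First, $B\le e^{\tau\ln\tau}$. Second, if $\ln B>5\tau/\ln\tau$, an extremal polynomial $f$ peaks at an angle $\theta_*$ within $\tau\ln^2\tau/r$ of an end. Say that this end is $\theta=0$.

Now let $k=\lceil\tau\ln\tau\rceil$ and $\ell=\lceil\epsilon r/k\rceil$, and define
$$\phi(\theta)=\Big(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\Big)^{2k},\qquad \tilde f=f\cdot\frac{\phi(\theta-\theta_*)+\phi(\theta+\theta_*)}2 .$$
This is a polynomial in $y$ of degree at most $(1+\epsilon)r$. It is bounded by one on the design, and its modulus at $\theta_*$ is at least $B/2$. On $[\theta_*+2\pi/\ell,\pi]$ it is bounded by $4^{-k}B\le1$. This range contains all $v\ge C\epsilon^{-2}\tau\ln^2\tau$, and so contains $[W,\nu]$. Thus $Z^-\ge\ln(B/2)$. ∎

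Let $\mathcal G$ be the set of the Green functions $g$ described in (T3) for which $[W,\nu]\subset E\subset[0,\nu]$ and the pole lies in $[0,W]\setminus E$. We write $\kappa(g)=g(\infty)$. Integrals of functions of $g$ are taken over $[0,W]$.

**Lemma 9.** *Let $W\geq2\eta>0$, and let $V\subset[\eta,W-\eta]$ be a set of design points at mutual distances at least $\eta$. Let $\rho:[0,W]\to[0,1/\eta]$ have integral $\#V$ and satisfy*
$$\Big|\#(V\cap[0,v])-\int_0^v\rho\Big|\le\Delta\quad\text{for all }v\in[0,W].$$
*Then*
$$Z^-\le\max\{0,\mathcal T(\rho)\}+C(\Delta+1)\ln(W/\eta),\qquad \mathcal T(\rho):=\sup_{g\in\mathcal G}\Big\{(1+\epsilon)r\kappa(g)-\int g\rho\Big\}.$$

**Proof.** Take $f$ and $x$ as in the definition of $Z^-$, with $|f(x)|>1$. Write
$$f(v)=f(x)\prod_\zeta\Big(1+\frac{v-x}{x-\zeta}\Big),$$
where the product is over the zeros of $f$. Replacing each $1/(x-\zeta)$ by its real part preserves $f(x)$ and does not increase $|f|$ on $\mathbb R$. So we may assume that all zeros are real. Then $\ln|f|$ is concave on every interval free of zeros, and hence every component of $\{v\in\mathbb R:|f(v)|\le1\}$ contains a zero.

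Each $v_i\in V$ lies in such a component.

- If the component has length at most $\eta/4$, choose a zero $\zeta_i$ in it, and let $\mu_i$ be the unit mass at $\zeta_i$.
- Otherwise, choose in it a closed interval $E_i\ni v_i$ of length $\eta/4$, and let $\mu_i$ be the uniform law on $E_i$.

Put $\mu=\sum_i\mu_i$ and $E=[W,\nu]\cup\bigcup_iE_i$. Let $g$ be the Green function of $E$ with pole $x$, and let $\omega$ be the measure of (T3). The zeros $\zeta_i$ are distinct, while $|f|\le1$ and $g=0$ on $E$. By (T3),
$$\ln|f(x)|=\int\ln|f|\,d\omega+\sum_\zeta\big(\kappa(g)-g(\zeta)\big)\le(1+\epsilon)r\kappa(g)-\int g\,d\mu .$$

It remains to replace $\mu$ by $\rho$. The two measures have equal mass, so
$$\int g\,d(\mu-\rho)=\int U\,d\omega-U(x),\qquad U(t)=\int\ln|v-t|\,d(\mu-\rho)(v).$$
Split $\ln|v-t|=\ln\max\{|v-t|,\eta\}-\ln_+(\eta/|v-t|)$. The distribution functions of $\mu$ and $\rho$ differ by at most $\Delta+1$. By integration by parts, the first term contributes at most $2(\Delta+1)\ln(1+W/\eta)$ to $|U(t)|$.

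The integral of $\ln_+(\eta/|v-t|)$ against $\rho$ is at most $2$. For $t\in E$, its integral against $\mu$ is at most $C$. Indeed, at most three of the $\mu_i$ charge $(t-\eta,t+\eta)$, and each $\zeta_i$ is at distance at least $\eta/2$ from $E$. This gives the required upper bound on $U(x)$ and lower bound on $U$ over $E$. ∎

The next lemma shows that a single gap at the endpoint is extremal.

**Lemma 10.** *Let $g\in\mathcal G$ and $b=\frac12\kappa(g)\sqrt\nu\,(1-W/\nu)$.*

*(i) For $q>0$, $\ \int(1-e^{-2qg})\ge4qJ(q)b^2$.*

*(ii) If $|\rho-1|\le\delta\le1/2$ on $(0,\infty)$, then $\int g\rho\ge\int g_b\rho-C\delta^2b^2$.*

**Proof.** Write $\kappa=\kappa(g)$. On the complement of $[0,\nu]$ in the Riemann sphere, define
$$F(z)=\kappa+\int\operatorname{Log}\frac{z-t}{z-x}\,d\omega(t).$$
The ratio under the logarithm avoids $(-\infty,0]$, and $\operatorname{Re}F=g>0$. So $F$ is analytic, satisfies $F(\infty)=\kappa$, and takes values in the half-strip $\{\operatorname{Re}>0,\ |\operatorname{Im}|<\pi\}$.

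The equation $\sinh^2(F^*/2)=\sinh^2(\kappa/2)(z-\nu)/z$ defines a conformal bijection $F^*$ from the same domain onto this half-strip, with $F^*(\infty)=\kappa$. The boundary values of $\operatorname{Re}F^*$ are the function $g^*$ of (T3).

Let $H$ be bounded, continuous, concave and nondecreasing on $[0,\infty)$, with $H(0)=0$. The harmonic measure of the domain seen from infinity is the arcsine law. Applying (T4) to the subharmonic function $-H(\operatorname{Re}\,\cdot)$ therefore gives
$$\int_0^W\frac{H(g)\,dv}{\sqrt{v(\nu-v)}}\ge\int_0^a\frac{H(g^*)\,dv}{\sqrt{v(\nu-v)}},\qquad a=\nu\tanh^2(\kappa/2).$$
Letting $H$ increase to $\mathbf 1_{(0,\infty)}$ shows that $a\le W$. Since $\sqrt a=\sinh(\kappa/2)\sqrt{\nu-a}$, it follows that $\sqrt{a(1-W/\nu)}\ge b$. Moreover $g^*\ge g_{\sqrt a}$, and $\int H(g_b)v^{-1/2}dv$ is proportional to $b$. Hence
$$\int H(g)\frac{dv}{\sqrt v}\ge\sqrt{1-\frac W\nu}\int H(g_{\sqrt a})\frac{dv}{\sqrt v}\ge\int H(g_b)\frac{dv}{\sqrt v}. \tag{10}$$

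Let $\phi(u)=1-e^{-2qu}$ or $\phi(u)=u$, and choose $H$ with $H'(u)=b\phi'(u)/\cosh(u/2)$. For fixed $v,\rho>0$, the sign of the derivative shows that $u\mapsto\rho\phi(u)-H(u)/\sqrt v$ attains its minimum over $[0,\infty)$ at $u=g_{b/\rho}(v)$. Using this fact for $\rho$ and then for $1$, we obtain for all $u\ge0$
$$\rho\phi(u)-\frac{H(u)}{\sqrt v}\ge(\rho-1)\phi(g_{b/\rho}(v))+\phi(g_b(v))-\frac{H(g_b(v))}{\sqrt v}.$$
Take $u=g(v)\mathbf 1_{v\le W}$, integrate over $v>0$, and add (10):
$$\int\rho\,\phi(g)\ge\int\phi(g_b)+\int(\rho-1)\,\phi(g_{b/\rho}).$$
With $\rho\equiv1$, this is (i), by (3). With $\phi(u)=u$, it gives (ii), because
$$\int|g_{b/\rho}-g_b|\le\int\big(g_{b/(1-\delta)}-g_{b/(1+\delta)}\big)\le C\delta b^2.\qquad∎$$

In both applications below we have $W/\nu=o(\epsilon)$. With $b$ as in Lemma 10, this gives
$$(1+\epsilon)r\kappa(g)\le2(1+2\epsilon)b\sqrt\tau. \tag{11}$$

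**Lemma 11.** *Suppose that $\nu$ is an integer and that the cell contains exactly $\nu$ independent uniform points. For fixed $q\in(0,2]$,*
$$\ln\mathbb EB^{2q}\le q\tau/J(q)+o(\tau).$$

**Proof.** By Lemma 8(i), Lemma 8(ii) and the Cauchy–Schwarz inequality,
$$\mathbb EB^8\le e^{C\tau}+\sum_{C\tau\le k<r}e^{32(k+1)-ck^2/\tau}+e^{Cr-cr^2/\tau}\le e^{C'\tau}.$$
By the Cauchy–Schwarz inequality again, the exceptional event of Lemma 8(iii) contributes $o(1)$ to $\mathbb EB^{2q}$.

Take $\epsilon=1/\lceil\ln\tau\rceil$ and $h=\lceil\sqrt\tau\rceil$. Let $W\asymp\tau\ln^5\tau$ be a multiple of $h$ allowed by Lemma 8(iii). By symmetry, it suffices to bound $\mathbb Ee^{2qZ^-}$. The variable $Z^-$ decreases when points are added, and a Poisson variable of mean $\nu$ is at most $\nu$ with probability at least $1/2$. At the cost of a factor two, we may thus replace the design by a unit Poisson process in the coordinate $v$.

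Cut $[0,W]$ into intervals of length $\epsilon$, and remove a margin $\eta=\epsilon^2$ from both sides of each. Form $V$ by keeping one point from each trimmed interval that is occupied. These intervals are occupied independently, each with probability at least $\epsilon(1-3\epsilon)$.

On each bin $[jh,(j+1)h)$, let $\rho$ be the number of points of $V$ in the bin divided by $h$. Lemma 9 applies with $\Delta=h/\epsilon$, and its error term is $o(\tau)$.

The function $\rho$ has at most $(1+h/\epsilon)^{W/h}=e^{o(\tau)}$ possible values. For each value $\rho_0$,
$$\mathbb P(\rho=\rho_0)\,e^{2q\mathcal T(\rho_0)}\le\sup_{g\in\mathcal G}\ e^{2q(1+\epsilon)r\kappa(g)}\,\mathbb Ee^{-2q\int g\rho}.$$
Let $\bar g$ be the function obtained by averaging $g$ over each bin. By independence, Jensen's inequality and Lemma 10(i),
$$\ln\mathbb Ee^{-2q\int g\rho}\le-(1-3\epsilon)\int(1-e^{-2q\bar g})\le-(1-3\epsilon)\,4qJ(q)b^2 .$$
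Summing over $\rho_0$ and using (11), we conclude that
$$\ln\mathbb Ee^{2q\mathcal T(\rho)}\le o(\tau)+4q\sup_{b\geq0}\big\{(1+2\epsilon)b\sqrt\tau-(1-3\epsilon)J(q)b^2\big\}=\frac{q\tau}{J(q)}+o(\tau).\qquad∎$$

**Lemma 12.** *In the setting of Theorem 2, let $\bar\Gamma$ be the largest of the $2m$ values of $\Gamma(\sqrt\tau/2)$ at the ends of the cells. Then*
$$\max_I\ln B_I\le\bar\Gamma+o_{\mathbb P}(\sqrt\tau).$$

**Proof.** Take $\epsilon=\tau^{-2/3}$ and $h=\tau^{2/3}$, and let $W\sim\tau^3$ be a multiple of $h$. The $2m$ windows $[0,W]$ at the ends of the cells have total probability $O(W/n)$. By the Poisson approximation to the binomial law, the design in these windows can be coupled with $2m$ independent unit Poisson processes, with failure probability $O(W^2/n)=o(1)$.

Put $b_0=\sqrt\tau/2$. Since $\Gamma(b_0)=\tau/2+O_{\mathbb P}(\sqrt\tau)$, Lemma 8(iii) reduces the claim to
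$$Z^-\le\Gamma(b_0)+o_{\mathbb P}(\sqrt\tau).$$

Let $V$ consist of all the points in the window. W.h.p. it satisfies the separation conditions of Lemma 9 with $\eta=\tau^{-4}$. Let $\rho$ be its histogram on bins of length $h$, extended by $1$ beyond $W$. The maximal Chernoff bound for the Poisson process and a union bound over the bins show that, w.h.p.,
$$\Delta\le2\sqrt h\ln\tau,\qquad|\rho-1|\le\delta:=h^{-1/2}\ln\tau .$$
The error term in Lemma 9 is then $O(\tau^{1/3}\ln^2\tau)$.

We now use (11), Lemma 10(ii) and the identity $\int|g_b-g_{b_0}|=2|b^2-b_0^2|$. They give
$$\mathcal T(\rho)\le\tau-\int g_{b_0}\rho+\sup_{b\ge0}\big\{-2(b-b_0)^2+2\delta|b^2-b_0^2|+C\delta^2b^2+8\epsilon b_0b\big\}.$$
The supremum is $O((\delta^2+\epsilon)\tau)=o(\sqrt\tau)$.

Finally, $\int g_{b_0}\rho-\sum_ig_{b_0}(v_i)$ is centered, with variance $\int(\bar g_{b_0}-g_{b_0})^2$. By scaling, this variance is $b_0^2$ times the squared $L_2$ distance from $g_1$ to its averages over bins of length $h/b_0^2\to0$. It is therefore $o(\tau)$. Since $\Gamma(b_0)=\tau-\sum_ig_{b_0}(v_i)$, the proof is complete. ∎

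### 7.4 Analytic and probabilistic tools

**(T1) Legendre polynomials** [18, Chapter 7]. For any orthonormal basis $(f_j)$ of the polynomials of degree less than $d$ in $L_2[0,1]$,
$$\sum_jf_j(y)^2\le\min\Big\{d^2,\frac d{\sqrt{y(1-y)}}\Big\}.$$

**(T2) The inequalities of Bernstein, Remez and Jackson** [7, 12]. A trigonometric polynomial of degree $r$ satisfies $\|f'\|_\infty\le r\|f\|_\infty$. An algebraic polynomial of degree $r$ satisfies $\max_{[0,1]}|f|\le(4/|\mathcal A|)^r\sup_{\mathcal A}|f|$ for measurable $\mathcal A\subset[0,1]$. A $1$-Lipschitz function on $[0,1]$ is within $C/d$ in sup-norm of a polynomial of degree less than $d$. In particular, $\|s_*-s_M\|_2\le C/D$.

**(T3) Green functions** [16, Chapter 4]. Let $E\subset\mathbb R$ be a finite union of nondegenerate compact intervals, and let $x\in\mathbb R\setminus E$. The Green function $g$ of the complement of $E$ in the Riemann sphere, with pole $x$, is positive off $E$ and zero on $E$. There is a probability measure $\omega$ on $E$ such that
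$$g(z)=g(\infty)+\int\ln\frac{|z-t|}{|z-x|}\,d\omega(t).$$
For $x=0$ and $E=[a,\nu]$, with $a=\nu\tanh^2(\kappa/2)$, the value at infinity is $\kappa$ and the restriction to $(0,\nu]$ is
$$g^*(v)=2\operatorname{arcosh}\max\Big\{1,\ \sinh(\kappa/2)\sqrt{(\nu-v)/v}\Big\}.$$

**(T4) Littlewood's subordination principle** [14]. Let $F^*$ map the unit disc conformally onto a domain $\Sigma$. Let $F$ be analytic from the disc into $\Sigma$, with $F(0)=F^*(0)$. For $U$ subharmonic on $\Sigma$ and $0<t<1$,
$$\int_0^{2\pi}U(F(te^{i\theta}))\,d\theta\le\int_0^{2\pi}U(F^*(te^{i\theta}))\,d\theta.$$

**(T5) Boole's identity** [5]. For positive $w_i$, real $u_i$ and $t>0$, the set $\{u\in\mathbb R:|\sum_iw_i/(u-u_i)|>t\}$ has length $2\sum_iw_i/t$.

**(T6) The matrix Bernstein inequality** [19, Theorem 1.4]. Let $Z_i$ be independent positive semidefinite $k\times k$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i\|\le1$. Then
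$$\mathbb P\Big(\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|>\frac12\Big)\le2k\,e^{-1/(10R)}.$$
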